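# Online Prototype Selection in Near-Linear Time and Memory, for Every Normalized Kernel at Fixed Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to choose $b$ kernel prototypes from a stream is to maximize a regularized log-determinant. The usual algorithms with guarantees store a $b\times b$ matrix, while those of linear cost ignore most of that matrix. We show that the guarantee and near-linear cost can be had together. For every normalized kernel and fixed regularizer $\lambda>0$, we give a randomized one-pass algorithm with $\tilde O(b)$ worst-case time per step and $\tilde O(b)$ memory. On any stream chosen independently of the algorithm, it is a $(1/2-\epsilon)$-approximation in expectation, with a lag of $2b$ steps. Given a bound on the coverage time, a variant attains $1-1/e-\epsilon$, up to the coverage error, with $O(b)$ memory. Any constant ratio requires $\Omega(b)$ kernel evaluations per observation.

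The main tool is of independent use. For the same kernels, $b$ Gaussian process posterior variances given $b$ training points can be computed to *relative* error $\epsilon$ in $\tilde O(b^2)$ total time and $O(b)$ memory. Our time bounds assume exact arithmetic, are polynomial in $1/\epsilon$, and grow as $\lambda^{-1/2}$ for small $\lambda$.

## 1. Introduction

A kernel representation describes an observation by its similarities to $b$ prototypes. Computing it takes $b$ kernel evaluations, and storing it takes $b$ observations. A learner facing an unending stream must also choose the prototypes, and would like this to cost little more than using them.

Schlegel et al. (2017) made this the requirement for continual learning: selection should come with a guarantee, and its cost per step should be roughly linear in $b$ and independent of the number of samples. They maximized the log-determinant of the kernel matrix, and obtained linear cost from a block-diagonal approximation. Their bound is half the optimum, minus $b$ times the error of that approximation and two smaller terms. For general kernels this error can exceed the optimum itself (Appendix B).

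Methods that handle general kernels are more expensive. Greedy selection gives the ratio $1-1/e$ (Nemhauser et al., 1978), and Sieve-Streaming gives $1/2-\epsilon$ in one pass (Badanidiyuru et al., 2014). Each marginal gain, however, is a function of a Gaussian process posterior variance, which costs $b^2$ operations given a stored Cholesky factor. Thus fast greedy selection from $n$ points takes $O(nb^2)$ time (Chen et al., 2018). Kernel recursive least-squares (Engel et al., 2004) and ridge leverage score sampling (Musco & Musco, 2017; Rudi et al., 2018) have the same bottleneck. Fast matrix multiplication lowers the amortized time, but still stores the matrix.

Approximate variances have also been studied. Gauss quadrature needs no stored factor, but multiplies by the kernel matrix for each query (Li et al., 2016). Low-rank Lanczos approximations rely on spectral decay (Pleiss et al., 2018). Estimates from posterior samples need an explicit factor of the prior, or random features (Papandreou & Yuille, 2010; Wilson et al., 2020). The difficulty is cancellation. A variance can be of order $1/b$ while being the difference of two numbers near one, so a small additive error does not give a constant approximation ratio.

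In this work, we meet the requirement of Schlegel et al., up to logarithmic factors, for every normalized kernel and fixed $\lambda$. We first reduce selection to estimating a few batches of gains, which gives the ratios $1/2-\epsilon$ and $1-1/e-\epsilon$ for streams that do not react to the algorithm (Theorems 2 and 3). The ratios are classical, and the contribution is their cost. We then prove our central result, that a batch of $b$ variances can be computed to relative error in $\tilde O(b^2)$ time and $O(b)$ memory (Theorem 4). This covers all ridge leverage scores of a normalized kernel matrix, in roughly the time needed to read it. No sparsity, spectral decay or fast matrix multiplication is used. Finally, we show that the selection time is optimal up to logarithmic factors (Theorem 7). To our knowledge, these are the first algorithms for general kernels that achieve a constant ratio, or relative-error variances, with near-linear time per point and near-linear memory.

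## 2. Using the log-determinant

Let $k(\mathbf x,\mathbf z)=\langle\phi(\mathbf x),\phi(\mathbf z)\rangle$ be a kernel on $\mathcal X$. Fix a budget $b\ge2$ and a regularizer $\lambda>0$, and write $L=1+1/\lambda$.

**Assumption 1** (Normalized kernel)**.** *$k(\mathbf x,\mathbf x)=1$ for all $\mathbf x\in\mathcal X$.*

Put $\mathbf v_{\mathbf x}=\phi(\mathbf x)/\sqrt\lambda$ and $\mathbf A_S=\sum_{\mathbf z\in S}\mathbf v_{\mathbf z}\mathbf v_{\mathbf z}^\top$. For a set of prototypes $S$ with kernel matrix $\mathbf K_S$, the criterion is

$$g(S)=\log\det(\mathbf I+\mathbf K_S/\lambda)=\log\det(\mathbf I+\mathbf A_S).$$

Schlegel et al. (2017) use this with $\lambda=1$. Define the *score* of $\mathbf x$ by

$$s_S(\mathbf x)=\mathbf v_{\mathbf x}^\top(\mathbf I+\mathbf A_S)^{-1}\mathbf v_{\mathbf x}=\frac1\lambda\Big(1-\mathbf k(\mathbf x,S)^\top(\mathbf K_S+\lambda\mathbf I)^{-1}\mathbf k(\mathbf x,S)\Big).$$

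Then $\lambda s_S(\mathbf x)$ is the posterior variance at $\mathbf x$ of a Gaussian process observed on $S$ with noise variance $\lambda$. For $\mathbf x\in S$, the score is the ridge leverage score of $\mathbf x$. If $|S|\le b$, then $\|\mathbf A_S\|\le b/\lambda$, and so

$$\frac1{\lambda+b}\le s_S(\mathbf x)\le\frac1\lambda. \tag{1}$$

The gain $\Delta(\mathbf x\mid S)=g(S\cup\{\mathbf x\})-g(S)$ equals $\log(1+s_S(\mathbf x))$ for $\mathbf x\notin S$, and zero otherwise. Scores decrease as $S$ grows, so $g$ is monotone and submodular. In particular,

$$g(T)\le g(S)+\sum_{\mathbf x\in T}\Delta(\mathbf x\mid S). \tag{2}$$

Every nonempty set of at most $b$ points has value in $[\log L,\ b\log L]$.

We measure memory in stored observations and real numbers. One unit of time pays for an exact operation on reals (including square roots and logarithms), a uniform or Gaussian random draw, or a kernel evaluation or equality test between two stored observations. Feature vectors are never formed. The notation $\tilde O$ hides factors polynomial in $1/\epsilon$, $\log(bL)$ and, where a failure probability $\delta$ appears, $\log(1/\delta)$. It hides no dependence on the length of the stream.

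## 3. Online selection from estimated gains

In this section, we select prototypes using only a few batches of estimated gains for every $b$ observations.

**Assumption 2** (Oblivious stream)**.** *The stream $\mathbf x_1,\mathbf x_2,\dots$ is arbitrary, but does not depend on the algorithm's random choices.*

We rely on three routines, constructed in Section 4. For $|S|\le b$, each takes $\tilde O(b^2\sqrt L)$ time and $O(b)$ memory on every run. Each uses fresh randomness and is correct with probability at least $1-\delta$.

- **Gains** returns estimates $\hat\Delta(\mathbf x\mid S)\in(1\pm\epsilon)\Delta(\mathbf x\mid S)$ for any $b$ given points.
- **Certify** returns a number at least $(1-\epsilon)\Delta(\mathbf x\mid S)$ for one point $\mathbf x\notin S$. Even when it fails, this number is at most $\Delta(\mathbf x\mid S)$.
- **Value** returns an estimate in $(1\pm\epsilon)g(S)$.

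We cannot afford to call Gains after every new prototype. Algorithm 1 instead adds random candidates in growing groups. This is threshold sampling (Fahrbach et al., 2019), which Kazemi et al. (2019) combined with buffered streaming. We add a certification step, because otherwise rare overestimates would fill the budget on a long enough stream.

The set $S$ carries a counter $N$ of additions, in which repeated draws also count. Thus $|S|\le N$, and we call $S$ *full* when $N=b$. The operation Filter$(C)$ calls Gains and returns $\{\mathbf x\in C:\hat\Delta(\mathbf x\mid S)\ge\theta\}$.

**Algorithm 1** Extend$(S,V,\theta)$, for a buffer $V$ of at most $b$ observations

```
1  if S is full, return;  C ← Filter(V);  if C is empty, return
2  x ← first point of C;  if Certify(x) < (1−2ε)θ, return
3  add x to S;  C ← Filter(C)
4  while C is not empty and S is not full do
5      i ← 0
6      repeat
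7          r ← min(⌊εi⌋+1, b−N)
8          add r independent uniform draws from C to S;  i ← i+r
9          C' ← Filter(C)
10     until |C'| < (1−ε)|C| or S is full
11     C ← C'
```

Call an addition *bad* if its true gain, at the moment it is made, is less than $(1-2\epsilon)\theta$.

**Lemma 1.** *Let $\epsilon\le1/10$, and let an initially empty $S$ undergo any sequence of calls to Extend.*

*(i) Each call takes $\tilde O(b^2\sqrt L)$ time and $O(b)$ memory.*

*(ii) The total number $X$ of bad additions satisfies $\mathbb E X\le2\epsilon b+\delta b^2$.*

*(iii) After any fixed call, with probability at least $1-(b+2)\delta$, either $S$ is full or $\Delta(\mathbf x\mid S)\le\theta/(1-\epsilon)$ for all $\mathbf x\in V$.*

**Proof:** (i) Until $S$ is full, each group after the first multiplies $i$ by more than $1+\epsilon$, and each pass of the while loop shrinks $C$ by a factor $1-\epsilon$. A call therefore makes $O(\epsilon^{-2}\log^2b)$ calls to Filter, whether or not they are correct.

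(ii) Additions in line 3 are never bad. Call a draw in line 8 *safe* if, just before it, at least a $1-\epsilon$ fraction of $C$ has true gain at least $(1-2\epsilon)\theta$. Safety is determined by the past, and a safe draw is bad with conditional probability at most $\epsilon$. The expected number of safe bad draws is thus at most $\epsilon b$.

Each filter in lines 3 and 9 follows a new addition, so there are at most $b$ of them over the whole stream. They are all correct except with probability $b\delta$, and this exception contributes at most $\delta b^2$ to $\mathbb EX$. Suppose they are correct. Every point they retain then has gain at least $\theta/(1+\epsilon)\ge(1-2\epsilon)\theta$.

Consider a pass of the while loop that makes $i$ draws before its last group. If $i=0$, its only draw is safe, because $C$ has just been filtered. If $i>0$, the filter after draw $i$ retained a $1-\epsilon$ fraction of $C$. By submodularity, the first $i+1$ draws are safe, and at most $\epsilon i$ draws remain. Summing over passes, at most $\epsilon b$ draws are unsafe.

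(iii) The call uses at most $b+1$ filters and one certificate. Suppose all are correct. Line 2 does not return, since $(1-\epsilon)/(1+\epsilon)\ge1-2\epsilon$. Unless $S$ becomes full, every point of $V$ is therefore removed by some filter. Its gain was below $\theta/(1-\epsilon)$ at that time, and cannot increase. ■

Define

$$W=1+\lceil\log_{1+\epsilon}(b/\epsilon)\rceil,\qquad \theta_h=\frac{\log L}{(1+\epsilon)^h}\quad(0\le h<W),\qquad \delta=\frac{\epsilon}{b(b+2)W}.$$

Then $\theta_{W-1}\le\epsilon\log L/b$ and $\mathbb EX\le3\epsilon b$. Moreover, Lemma 1(iii) holds for any $bW$ fixed calls simultaneously with probability at least $1-\epsilon$.

Both algorithms below cut the stream into buffers of $b$ observations. The work on a buffer is spread evenly over the next $b$ steps, which turns $\tilde O(b^2\sqrt L)$ time per buffer into $\tilde O(b\sqrt L)$ worst-case time per step.

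The first algorithm uses the parallel thresholds of Badanidiyuru et al. (2014). It keeps one set for each $\theta_h$, and extends every set with every buffer. After each buffer, it publishes the set for which Value is largest. Let $S_t$ be the latest set published by time $t$.

**Theorem 2.** *Under Assumptions 1 and 2, for $\epsilon\le1/10$, this algorithm takes $\tilde O(b\sqrt L)$ worst-case time per step and $O(\epsilon^{-1}b\log(b/\epsilon))$ memory. For every $t>2b$,*

$$\mathbb E\,g(S_t)\ge\Big(\frac12-5\epsilon\Big)\max\big\{g(T):T\subset\{\mathbf x_1,\dots,\mathbf x_{t-2b}\},\ |T|\le b\big\}.$$

**Proof:** The costs follow from Lemma 1(i). The buffers processed by time $t$ include the first $t-2b$ observations. Let $T$ be the best set of at most $b$ points in these buffers, and let $G=g(T)$. Since $\log L\le G\le b\log L$, some threshold satisfies

$$\frac{G}{2b(1+\epsilon)}\le\theta\le\frac G{2b}.$$

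Let $S$ be its set. With probability at least $1-\epsilon$, Lemma 1(iii) holds for the at most $b$ buffers in which the points of $T$ first appear. Assume this event.

**Case 1:** $S$ is full. Then $g(S)\ge(1-2\epsilon)\theta(b-X)\ge(1-3\epsilon-X/b)\,G/2$.

**Case 2:** $S$ is not full. By (2), $g(S)\ge G-b\theta/(1-\epsilon)\ge(1-2\epsilon)\,G/2$.

With probability at least $1-\epsilon$, the latest $W$ calls to Value are also correct, so that $g(S_t)\ge(1-2\epsilon)g(S)$. Outside an event of probability $2\epsilon$, we thus have $g(S_t)\ge(1-5\epsilon-X/b)\,G/2$. Since $g\ge0$ and $\mathbb EX\le3\epsilon b$, we get $\mathbb E\,g(S_t)\ge(1-10\epsilon)\,G/2$. ■

The second algorithm is for streams that keep revisiting the observation space. It keeps a single set, and lowers its threshold as in Badanidiyuru & Vondrák (2014). It is given a window length $\rho$, which we round up to a multiple of $b$. During window $h=0,\dots,W-1$, it calls Extend with threshold $\theta_h$.

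**Theorem 3.** *Assume Assumptions 1 and 2 and $\epsilon\le1/10$. Suppose each of the $W$ windows contains a set of at most $b$ points with value at least $G$. The algorithm takes $\tilde O(b\sqrt L)$ worst-case time per step and $O(b)$ memory, and after $W\rho+b$ steps,*

$$\mathbb E\,g(S)\ge(1-1/e-8\epsilon)\,G.$$

**Proof:** We may assume $G\ge\log L$. Fix a set of value at least $G$ in each window. With probability at least $1-\epsilon$, Lemma 1(iii) holds for at most $bW$ buffers that together contain these sets. Assume this event. By (2), if $S$ is not full at the end of window $h$, then from that time on

$$G-g(S)\le b\theta_h/(1-\epsilon). \tag{3}$$

We also have $G\le b\theta_0$ and $\theta_{h+1}=\theta_h/(1+\epsilon)$. Hence every addition that is not bad gains at least $(1-4\epsilon)(G-g(S))/b$. If $S$ ends full, then

$$G-g(S)\le G\exp\big(-(1-4\epsilon)(1-X/b)\big)\le G\,(1/e+4\epsilon+X/b),$$

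using $e^{-y}\le1/e+1-y$ on $[0,1]$. Otherwise, (3) with $h=W-1$ gives $G-g(S)\le2\epsilon G$. Taking expectations as before completes the proof. ■

When $\rho$ is a coverage time, we can take $G=g(S^*)-b\epsilon_r$, where $S^*$ is optimal over all of $\mathcal X$ and $\epsilon_r$ is the coverage error (Appendix A). We can also let each window be one pass over a dataset of $n\ge b$ points. This gives the greedy ratio, up to $8\epsilon$, in $\tilde O(nb\sqrt L)$ total time and $O(b)$ working memory.

## 4. Nested subsampling for efficient computation of the gains

We now prove the central result.

**Theorem 4.** *Assume Assumption 1. Let $|S|\le b$, let $\mathbf x_1,\dots,\mathbf x_b$ be any points, possibly in $S$, and let $\epsilon,\delta\in(0,1/2)$. There is a randomized algorithm that, with probability at least $1-\delta$, returns every $s_S(\mathbf x_i)$ within a factor $1\pm\epsilon$. On every run, it uses $O(b)$ memory and time*

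$$O\Big(b^2\sqrt L\;\epsilon^{-7/2}\log^6\frac{bL}{\epsilon\delta}\Big).$$

To obtain relative accuracy, we rescale each query so that its score is about one. We then express the scores through linear systems that involve the prototypes and the rescaled queries together. A rescaled query can have squared norm of order $b$, so these systems are badly conditioned even on average. We first show that they can nonetheless be solved quickly.

### 4.1. Solving the joint system

Our solver is a recursive chain of preconditioners, a design due to Spielman & Teng (2014) for graph Laplacians. Dereziński et al. (2025) and Dereziński & Sidford (2025) build multi-level preconditioners for dense systems from stored sketches. The point of our chain is that every level is a *uniform* sample, so the whole chain is stored as one list of indices.

We use two standard facts.

**Matrix Bernstein inequality** (Tropp, 2012, Theorem 1.4). Let $\mathbf Y_h$ be independent, centered, symmetric $d\times d$ matrices with $\|\mathbf Y_h\|\le R$ and $\|\sum_h\mathbb E\mathbf Y_h^2\|\le\sigma^2$. Then

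$$\Pr\Big(\Big\|\sum_h\mathbf Y_h\Big\|\ge y\Big)\le2d\exp\Big(-\frac{y^2/2}{\sigma^2+Ry/3}\Big).$$

**Chebyshev iteration** (Saad, 2003, Chapter 12). For $0<\alpha<\beta$ and an integer $D\ge\frac12\sqrt{\beta/\alpha}\log(2/\zeta)$, there is a polynomial $p$ of degree less than $D$ with $|1-yp(y)|\le\zeta$ on $[\alpha,\beta]$. A three-term recurrence applies $p(\mathbf{PH})\mathbf P$ to a vector using at most $D$ products with each of $\mathbf P$ and $\mathbf H$, and $O(1)$ stored vectors.

**Lemma 5.** *Consider a list of $O(b)$ vectors, with inner products available at unit cost, that includes $\mathbf v_1,\dots,\mathbf v_b,\mathbf u_1,\dots,\mathbf u_b$. On their span, let*

$$\mathbf A=\sum_i\mathbf v_i\mathbf v_i^\top,\qquad\mathbf B=\sum_i\mathbf u_i\mathbf u_i^\top,\qquad\mathbf H=\mathbf I+\mathbf A+\mathbf B.$$

*Suppose that $\|\mathbf v_i\|^2\le L$ and $\mathbf u_i^\top(\mathbf I+\mathbf A)^{-1}\mathbf u_i\le M$ for all $i$, where $L,M\ge1$ are known. Let $0<\zeta\le1/(2b^4)$.*

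*A sequence of $b$ independent uniform indices determines a symmetric linear operator $\mathbf Z$ such that, with probability at least $1-\delta$,*

$$(1-\zeta)\mathbf H^{-1}\preceq\mathbf Z\preceq(1+\zeta)\mathbf H^{-1}.$$

*With vectors represented as linear combinations of the list, applying $\mathbf Z$ takes $O(b)$ memory and $O\big(b^2\sqrt{LM}\log(b/\delta)\log^2(1/\zeta)\big)$ time.*

**Proof:** Let $\ell=\log(2/\zeta)$, $q=\lceil8\ell\rceil$ and $c=20\log(4b^2/\delta)$. Let $J\ge1$ be the least integer with $q^J\ge b$.

**The chain.** Set $\mathbf H_0=\mathbf H$. For $1\le j\le J$, set

$$a_j=cMq^j,\qquad\gamma_j=c^2LMq^{2j},\qquad\mathbf H_j=\gamma_j\mathbf I+a_j\mathbf A+\mathbf B.$$

Then

$$\mathbf H_j\preceq\mathbf H_{j+1}\preceq r_j\mathbf H_j,\qquad r_0=c^2q^2LM,\quad r_j=q^2\ \ (j\ge1). \tag{4}$$

The identity grows faster than $\mathbf A$, which grows faster than $\mathbf B$. This makes each vector of either kind individually unimportant. Indeed, for $j\ge1$ we have $\mathbf H_j\succeq\gamma_j\mathbf I$ and $\mathbf H_j\succeq a_j(\mathbf I+\mathbf A)$, so

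$$a_j\mathbf v_i^\top\mathbf H_j^{-1}\mathbf v_i\le\frac{a_jL}{\gamma_j}=\frac1{cq^j},\qquad\mathbf u_i^\top\mathbf H_j^{-1}\mathbf u_i\le\frac M{a_j}=\frac1{cq^j}. \tag{5}$$

**The samples.** Let $i_1,i_2,\dots$ be the random indices, uniform on $\{1,\dots,b\}$. For $1\le j<J$, let $m_j=\lceil b/q^j\rceil\le2b/q^j$ and

$$\mathbf G_j=\frac b{m_j}\sum_{h=1}^{m_j}\big(a_j\mathbf v_{i_h}\mathbf v_{i_h}^\top+\mathbf u_{i_h}\mathbf u_{i_h}^\top\big),\qquad\tilde{\mathbf H}_j=\gamma_j\mathbf I+\mathbf G_j.$$

Then $\mathbb E\tilde{\mathbf H}_j=\mathbf H_j$. Let $\mathbf X_h$ be the $h$-th term of $\mathbf H_j^{-1/2}\mathbf G_j\mathbf H_j^{-1/2}$. These terms are supported on the span of the $\mathbf v_i$ and $\mathbf u_i$, which has dimension at most $2b$. By (5), $\mathbf 0\preceq\mathbf X_h\preceq(2/c)\mathbf I$, and also $\sum_h\mathbb E\mathbf X_h\preceq\mathbf I$.

Apply Bernstein's inequality to $\mathbf X_h-\mathbb E\mathbf X_h$, with $R=\sigma^2=2/c$ and $y=1/2$. Except with probability $4be^{-3c/56}\le\delta/b$,

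$$\tfrac12\mathbf H_j\preceq\tilde{\mathbf H}_j\preceq\tfrac32\mathbf H_j. \tag{6}$$

Since $J\le b$, this holds at all levels with probability at least $1-\delta$. Assume it does. Setting $\tilde{\mathbf H}_0=\mathbf H_0$ and $m_0=b$ makes (6) true for $j=0$ too.

**The operators.** We construct symmetric operators $\mathbf P_J,\dots,\mathbf P_1$ with

$$\tfrac13\mathbf H_j^{-1}\preceq\mathbf P_j\preceq3\mathbf H_j^{-1}. \tag{7}$$

Note that $\|\mathbf A\|\le bL$, and hence $\|\mathbf u_i\|^2\le M(1+bL)\le2bLM$. Because $q^J\ge b$,

$$\|a_J\mathbf A+\mathbf B\|\le(1/c+2/c^2)\gamma_J\le\gamma_J.$$

So $\mathbf P_J=\gamma_J^{-1}\mathbf I$ satisfies (7).

Suppose $\mathbf P_{j+1}$ satisfies (7), where $0\le j<J$. By (4) and (6), the symmetric operator $\mathbf Y=\tilde{\mathbf H}_j^{1/2}\mathbf P_{j+1}\tilde{\mathbf H}_j^{1/2}$ has spectrum in $[1/(6r_j),\,9/2]$. Let $p_j$ be the Chebyshev iteration polynomial for this interval, with $D_j=\lceil3\ell\sqrt{r_j}\rceil$, and define

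$$\mathbf Z_j=p_j(\mathbf P_{j+1}\tilde{\mathbf H}_j)\,\mathbf P_{j+1}.$$

We have $\tilde{\mathbf H}_j^{1/2}\mathbf Z_j\tilde{\mathbf H}_j^{1/2}=\mathbf Yp_j(\mathbf Y)$. Therefore $\mathbf Z_j$ is symmetric, and

$$(1-\zeta)\tilde{\mathbf H}_j^{-1}\preceq\mathbf Z_j\preceq(1+\zeta)\tilde{\mathbf H}_j^{-1}. \tag{8}$$

For $j=0$, this is the required operator $\mathbf Z$. For $j\ge1$, we want to apply $\mathbf Z_j$ only to combinations of the vectors sampled at level $j$. We use the identity

$$\tilde{\mathbf H}_j^{-1}=\gamma_j^{-1}\mathbf I-\gamma_j^{-2}\mathbf G_j+\gamma_j^{-2}\mathbf G_j\tilde{\mathbf H}_j^{-1}\mathbf G_j,$$

which can be checked on each eigenvalue of $\mathbf G_j$, and define

$$\mathbf P_j=\gamma_j^{-1}\mathbf I-\gamma_j^{-2}\mathbf G_j+\gamma_j^{-2}\mathbf G_j\mathbf Z_j\mathbf G_j. \tag{9}$$

The operator $\mathbf G_j$ commutes with $\tilde{\mathbf H}_j$, and $\|\mathbf G_j\|\le b(a_jL+2bLM)\le b^2\gamma_j$. By (8), the difference $\mathbf P_j-\tilde{\mathbf H}_j^{-1}$ lies between $\pm\zeta b^4\tilde{\mathbf H}_j^{-1}$. Since $\zeta b^4\le1/2$, combining this with (6) gives (7).

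**The cost.** A level-0 vector is a combination of the whole list. For $j\ge1$, a level-$j$ vector is a combination of the $2m_j$ vectors appearing in $\mathbf G_j$. The levels are nested. Multiplying a level-$j$ vector by $\tilde{\mathbf H}_j$ or $\mathbf G_{j+1}$ takes $O(m_j^2)$ time and $O(m_j)$ memory, with inner products recomputed as needed.

Multiplication by $\mathbf G_{j+1}$ produces a level-$(j+1)$ vector. By (9), the time $T_j$ to apply $\mathbf Z_j$ to a level-$j$ vector thus satisfies

$$T_j\le D_j\big(T_{j+1}+O(m_j^2)\big),\qquad T_J=0.$$

For $j\ge1$ we have $D_j\le4\ell q\le q^2/2$, so $D_1\cdots D_j\,m_j^2\le4b^2\,2^{-j}$. Summing over the levels,

$$T_0=O(D_0b^2)=O\big(b^2\sqrt{LM}\,c\,\ell^2\big).$$

Only one call per level is active at any time, so the memory is $O(\sum_jm_j)=O(b)$. The sequence of operations depends only on the parameters, so these costs hold on every run. ■

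### 4.2. From linear systems to variances

We construct a Gaussian vector whose covariance is close to the posterior covariance, and average its squared coordinates. Estimating many quadratic forms from a few random solves goes back to Spielman & Srivastava (2011). Drawing Gaussian vectors through shifted systems is related to the method of Pleiss et al. (2020).

**Proof of Theorem 4:** Write $\mathbf A=\mathbf A_S$, padding with zero vectors if $|S|<b$. Let $s_i=s_S(\mathbf x_i)$ and $\eta=\epsilon/20$.

**One round.** Suppose we know upper bounds $w_i\ge s_i$. We will find estimates $\hat s_i\ge0$ with

$$|\hat s_i-s_i|\le5\eta w_i. \tag{10}$$

Let $\mathbf U$ have columns $\mathbf v_{\mathbf x_i}/\sqrt{w_i}$, and let $\mathbf R=\mathbf U^\top(\mathbf I+\mathbf A)^{-1}\mathbf U$. Then $R_{ii}=s_i/w_i\le1$, and so $\mathbf 0\preceq\mathbf R\preceq b\mathbf I$. For $\tau>0$, the push-through identity gives

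$$\mathbf F_\tau\doteq\mathbf R(\mathbf R+\tau\mathbf I)^{-1}=\tau^{-1}\mathbf U^\top\big(\mathbf I+\mathbf A+\tau^{-1}\mathbf U\mathbf U^\top\big)^{-1}\mathbf U.$$

For $\tau\ge\eta$, Lemma 5 applies with $M=1/\eta$, taking the $\mathbf u_i$ to be the columns of $\mathbf U/\sqrt\tau$. Replacing the inverse by $\mathbf Z$ gives a symmetric matrix $\tilde{\mathbf F}_\tau$. Because $\mathbf 0\preceq\mathbf F_\tau\preceq\mathbf I$, it satisfies $\|\tilde{\mathbf F}_\tau-\mathbf F_\tau\|\le\zeta$.

We recover $\mathbf R$ by discretizing $\mathbf R=\int_0^\infty\mathbf F_\tau^2\,d\tau$. Let $\tau_h=\eta(1+\eta)^h$, and let $m=O(\eta^{-1}\log(b/\eta))$ be the first index with $\tau_m\ge b/\eta$. Define

$$\psi(y)=\sum_{h=1}^m(\tau_h-\tau_{h-1})\frac{y^2}{(y+\tau_h)^2}.$$

Replace one factor $y+\tau_h$ in each denominator by $y+\tau_{h-1}$. This multiplies each term by a number in $[1,1+\eta]$, and the new sum telescopes to

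$$\frac{y^2}{y+\tau_0}-\frac{y^2}{y+\tau_m}\in[\,y-\eta-\eta y,\ y\,]\qquad\text{for }0\le y\le b.$$

Consequently, $(1-2\eta)y-\eta\le\psi(y)\le y$ on $[0,b]$.

Take $\zeta=\min\{\eta/(3\tau_m),\,1/(2b^4)\}$. Use one sequence of random indices for all $m$ operators, and condition on all of them being accurate. For independent standard Gaussian vectors $\boldsymbol\nu_h\in\mathbb R^b$, form

$$\boldsymbol\xi=\sum_{h=1}^m\sqrt{\tau_h-\tau_{h-1}}\;\tilde{\mathbf F}_{\tau_h}\boldsymbol\nu_h.$$

This vector is centered Gaussian. Since $\|\tilde{\mathbf F}_\tau^2-\mathbf F_\tau^2\|\le3\zeta$, its covariance is within $3\zeta\tau_m\le\eta$ of $\psi(\mathbf R)$ in operator norm. Hence

$$(1-2\eta)\mathbf R-2\eta\mathbf I\preceq\operatorname{Cov}(\boldsymbol\xi)\preceq\mathbf R+\eta\mathbf I. \tag{11}$$

In particular, $|\mathbb E\xi_i^2-R_{ii}|\le4\eta$ and $\mathbb E\xi_i^2\le2$. By the chi-square tail bound, the average of $n_0$ independent copies of $\xi_i^2$ is within $\eta$ of its mean, except with probability $2e^{-n_0\eta^2/32}$. Let $\hat s_i$ be $w_i$ times this average. This gives (10).

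**Refining the bounds.** Start from $w_i=1/\lambda$. By (1), $s_i\le w_i\le(1+bL)s_i$. After each round, replace $w_i$ by $w_i'=\hat s_i+5\eta w_i$. By (10),

$$s_i\le w_i'\le s_i+w_i/2.$$

After $\lceil\log_2(1+bL)\rceil$ rounds we have $w_i\le3s_i$. One further round gives $|\hat s_i-s_i|\le15\eta s_i\le\epsilon s_i$.

**The cost.** Use fresh randomness in each round, and divide $\delta$ equally among all operators and all coordinate averages. With $\Lambda=\log(bL/(\epsilon\delta))$, it suffices to take $n_0=O(\epsilon^{-2}\Lambda)$. There are $O(\Lambda)$ rounds, each with $n_0m=O(\epsilon^{-3}\Lambda^2)$ solves. Each solve takes $O(b^2\sqrt{L/\epsilon}\,\Lambda^3)$ time. The solves run one after another, and between them we keep only the indices and a constant number of vectors in $\mathbb R^b$. ■

The proof also gives joint posterior samples. Let $\boldsymbol\Sigma$ be the posterior covariance of the $b$ queries. On the success event, (11) shows that the vector $(\sqrt{\lambda w_i}\,\xi_i)_i$ in the last round has covariance between $(1-\epsilon)\boldsymbol\Sigma-\epsilon\operatorname{diag}\boldsymbol\Sigma$ and $\boldsymbol\Sigma+\epsilon\operatorname{diag}\boldsymbol\Sigma$.

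### 4.3. The three routines

**Corollary 6.** *Under Assumption 1, Gains, Certify and Value can be implemented with the guarantees and costs stated in Section 3.*

**Proof:** **Gains.** Return zero for points of $S$, and $\log(1+\hat s_i)$ otherwise. By concavity of $y\mapsto\log(1+y)$, a factor $1\pm\epsilon$ in the score changes the gain by at most that factor.

**Certify.** Apply Lemma 5 with all $\mathbf u_i=\mathbf 0$, $M=1$ and $\zeta=\min\{\epsilon,1/(2b^4)\}$, with $\mathbf v_{\mathbf x}$ in the list. Thus $\mathbf H=\mathbf I+\mathbf A_S$. Compute $\mathbf y=\mathbf Z\mathbf v_{\mathbf x}$ and

$$\underline s=2\mathbf v_{\mathbf x}^\top\mathbf y-\mathbf y^\top\mathbf H\mathbf y=s_S(\mathbf x)-\big\|\mathbf H^{1/2}(\mathbf y-\mathbf H^{-1}\mathbf v_{\mathbf x})\big\|^2.$$

We always have $\underline s\le s_S(\mathbf x)$. When $\mathbf Z$ is accurate, $\underline s\ge(1-\zeta^2)s_S(\mathbf x)$. Return $\log(1+\max\{\underline s,0\})$.

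**Value.** Assume $S\neq\emptyset$. Let $d(\mu)=\operatorname{tr}\big(\mathbf A_S(\mathbf A_S+\mu\mathbf I)^{-1}\big)$, so that

$$g(S)=\int_1^\infty d(\mu)\,\frac{d\mu}{\mu}.$$

The number $d(\mu)$ is the sum of the scores of the points of $S$ at regularizer $\mu\lambda$. Theorem 4 therefore estimates it within a factor $1\pm\epsilon$. Since $d(\mu)$ decreases and $\mu d(\mu)$ increases, $d$ changes by at most a factor $1+\epsilon$ on $[\mu,(1+\epsilon)\mu]$. The part of the integral beyond $bL/\epsilon$ is at most

$$\frac{\epsilon\operatorname{tr}\mathbf A_S}{bL}\le\frac{\epsilon}{1+\lambda}\le\epsilon\log L\le\epsilon\,g(S).$$

A geometric grid with $O(\epsilon^{-1}\log(bL/\epsilon))$ points thus gives relative error $O(\epsilon)$. Rescaling $\epsilon$ and $\delta$ completes the proof. ■

## 5. A lower bound on the time per step

We now show that linear time per observation is necessary for any constant ratio. This holds even offline and with unlimited memory.

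**Theorem 7.** *Fix $\alpha\in(0,1]$ and $\lambda>0$. Let $b$ be sufficiently large and $n\ge32b/\alpha$. Suppose a randomized algorithm accesses $n$ distinct points only through kernel evaluations. Suppose that, for every normalized kernel, it returns a set $S$ of at most $b$ of them with $\mathbb E\,g(S)\ge\alpha\max_{|T|\le b}g(T)$. Then on some normalized kernel it makes $\Omega(nb)$ evaluations in expectation, with a constant depending only on $\alpha$ and $\lambda$.*

**Proof:** Choose $\beta>0$ so that $y\log(1+1/(\lambda y))\le\frac\alpha4\log L$ for all $0<y\le2\beta$. Let $m$ be an even integer in $[\beta b,2\beta b]$.

Independently, make each point *rare* with probability $p=2b/n$, and otherwise give it one of $m$ colors uniformly at random. Two distinct points have similarity one if they share a color, and zero otherwise. Rare points have no color. With ones on the diagonal, this is a normalized kernel.

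By Chebyshev's inequality, there are at least $b$ rare points with probability at least $1/2$. The expected optimum is therefore at least $\frac b2\log L$. If the output contains $Y$ rare points, concavity gives

$$g(S)\le Y\log L+m\log\Big(1+\frac b{\lambda m}\Big)\le\Big(Y+\frac{\alpha b}4\Big)\log L.$$

The assumed guarantee thus implies $\mathbb EY\ge\alpha b/4$.

Mark a point at the first moment when it has been compared with $m/2$ other points or is output. Condition on the algorithm's coins, on the answers up to this moment, and on the types of all other points. If being rare is consistent with these answers, all comparisons involving the point returned zero. At least $m/2$ colors are then consistent as well. So its conditional probability of being rare is at most

$$\frac p{p+(1-p)/2}\le2p.$$

If the algorithm makes $Q$ evaluations, at most $b+4Q/m$ points are marked. Every output point is marked, and so

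$$\frac{\alpha b}4\le\mathbb EY\le\frac{4b}n\Big(b+\frac{4\,\mathbb EQ}m\Big)\le\frac{\alpha b}8+\frac{16b\,\mathbb EQ}{nm}.$$

Hence $\mathbb EQ\ge\alpha\beta nb/128$, and some kernel in the distribution attains at least this average. ■

## 6. Conclusion

For normalized kernels, fixed $\lambda$ and oblivious streams, constant-factor log-determinant selection costs $\tilde\Theta(b)$ time per observation, and this is achievable with near-linear memory. The algorithm needs no block structure. It uses a chain of uniform subsamples, which gives posterior variances and ridge leverage scores to relative error without storing a matrix.

The results are theoretical. The logarithmic factors and powers of $1/\epsilon$ are large, and we have neither run experiments nor analyzed rounding error. We do not know whether the factor $\lambda^{-1/2}$ or the lag of $2b$ steps is necessary. Streams that react to the published prototypes, as in reinforcement learning with control, are outside Theorems 2 and 3.

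## A. Relation to coverage time

Let $S^*=\{\mathbf z_1^*,\dots,\mathbf z_b^*\}$ be optimal over $\mathcal X$. Following Schlegel et al. (2017), say that a window *covers* $S^*$ if it contains points $\mathbf y_1,\dots,\mathbf y_b$ such that

$$|g(S\cup\{\mathbf y_i\})-g(S\cup\{\mathbf z_i^*\})|\le\epsilon_r\qquad\text{for all }i\text{ and all }|S|\le b.$$

Replacing the $\mathbf z_i^*$ by the $\mathbf y_i$ one at a time gives $g(\{\mathbf y_1,\dots,\mathbf y_b\})\ge g(S^*)-b\epsilon_r$.

Suppose the stream is random and independent of the algorithm, and each window covers $S^*$ with probability at least $1-\delta'$, where $W\delta'\le1$. We apply Theorem 3 conditionally on the stream and take a union bound over the windows. For $\epsilon\le1/20$, this gives

$$\mathbb E\,g(S)\ge(1-W\delta')(1-1/e-8\epsilon)\big(g(S^*)-b\epsilon_r\big).$$

This takes $W=O(\epsilon^{-1}\log(b/\epsilon))$ windows.

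## B. The error of a block-diagonal approximation

Take $\lambda=1$ and the linear kernel on the unit sphere of $\mathbb R^d$, where $d=\lceil\sqrt b\rceil$. Every set of at most $b$ points has

$$g(S)\le d\log(1+b/d)=O(\sqrt b\log b).$$

By Hoeffding's inequality for random sign vectors, there are $b$ unit vectors whose pairwise inner products are $O(\sqrt{\log b/d})$ in absolute value. Split them arbitrarily into blocks of size at most $b^{1/3}$. This is the range in which a cost cubic in the block size is linear in $b$.

For a block $T$, the matrix $\mathbf E=\mathbf K_T-\mathbf I$ has trace zero and eigenvalues at least $-1$. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,

$$g(T)\ge|T|\log2-\tfrac14\|\mathbf E\|_F^2\ge|T|\big(\log2-O(b^{-1/6}\log b)\big).$$

The block-diagonal estimate $\sum_Tg(T)$ is therefore $(1-o(1))\,b\log2$, however the blocks are chosen. Its error exceeds the true optimum by a factor $\Omega(\sqrt b/\log b)$.
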